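# On the separation of mod-*k* cuts: higher rank and faster algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mod-$k$ cut is a Chvátal-Gomory cut whose multipliers are multiples of $1/k$. Caprara, Fischetti and Letchford showed that mod-$k$ cuts with the maximum possible violation, $(k-1)/k$, can be separated in polynomial time. For a point of the subtour relaxation of the *Traveling Salesman Problem* (TSP) with support graph $(V,E^*)$, they need $O(|V|^2|E^*|)$ time. We strengthen both results, for every fixed $k$.

For general integer programs, and fixed $r$ and $\varepsilon>0$, we separate in polynomial time the inequalities obtained by $r$ rounds of mod-$k$ cuts from premises whose slack is either zero or at least $\varepsilon$. Hence separation over the $r$-th mod-$k$ closure is polynomial at points with a fixed common denominator.

For the symmetric and asymmetric TSP, we separate maximally violated mod-$k$ cuts in randomized time $|V|^2\log^{O(1)}|V|$ if $k$ is squarefree, and in deterministic time $O(|V|^{2.38})$ for any $k$. If the support is planar, the multipliers of a cut are found in $O(|V|^{1.19})$ time. Finally, for $k$ prime, a subquadratic algorithm for the symmetric TSP on supports with $O(|V|)$ edges would yield a subquadratic consistency test for all sparse linear systems over $GF(k)$.

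**Key words.** integer programming – separation – Chvátal rank – traveling salesman problem – sparse linear systems

## 1. Introduction

A family of valid inequalities is useful in a cutting-plane algorithm only insofar as its violated members can be found. For the general-purpose cuts of *Integer Linear Programming* (ILP) this is hard. Separation is NP-hard for Chvátal-Gomory cuts [8], even with multipliers in $\{0,\frac12\}$ [3]. The same has recently been shown for the comb inequalities of the TSP, even at half-integral points [9].

One way around these results, going back to Applegate, Bixby, Chvátal and Cook [2], is to look only for cuts with the largest possible violation. Fleischer and Tardos [10] find maximally violated combs in $O(|V|^2\log|V|)$ time when the support graph is planar. Caprara, Fischetti and Letchford [4] find maximally violated mod-$k$ cuts for any system of $m$ inequalities in $n$ variables in $O(mn\min\{m,n\})$ time. For the TSP they need $O(|V|^2|E^*|)$ time, which is $O(|V|^4)$ in the worst case.

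Letchford [16] later extended polynomial solvability to all *totally tight* Chvátal-Gomory cuts, i.e., those derived only from constraints that are tight at the given point $x^*$. He also separated a superclass of the combs, whatever their violation, in $O(|V|^3)$ time on planar supports [15]. Faster linear algebra [22] speeds up the elimination step of [4], giving $O(|E^*||V|^{1.38})$ time for the TSP. We know of no other improvement, and the original TSP bound is the one quoted in [9].

Our first result concerns general ILP's. The cuts of [4] and [16] have rank 1 and use tight constraints only, and we relax both restrictions. For fixed $k$, $r$ and $\varepsilon>0$, derivations of depth $r$ can be searched in polynomial time, provided that no premise has slack strictly between $0$ and $\varepsilon$. The proviso is automatic when $x^*$ has a fixed denominator, e.g., when it is half-integral.

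Our second result concerns the TSP. For fixed $k$, we reduce the separation of maximally violated mod-$k$ cuts, in almost linear time, to a system of congruences with $O(|V|\log|V|)$ nonzero coefficients. For squarefree $k$ this gives a randomized algorithm whose running time is within a polylogarithmic factor of the number of TSP variables. We also prove a converse for $k$ prime: every sparse linear system over $GF(k)$ can be encoded, with linear size, as a separation problem for the symmetric TSP.

Section 2 deals with cuts of higher rank. Section 3 gives the TSP algorithms, and Sect. 4 a subquadratic algorithm for planar supports. The converse is proved in Sect. 5, and Sect. 6 lists some open questions.

Throughout, $k\ge2$ is fixed. In the TSP bounds, an arithmetic operation on entries of $x^*$ counts as one step. We fix $\omega\in(2,3]$ such that matrices of order $N$ can be multiplied with $O(N^\omega)$ ring operations; one may take $\omega=2.376$ [5]. We use two known results on congruences.

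- **(A)** For a matrix over $Z_k$ with at most $N$ rows and columns, one can compute in $O(N^\omega)$ time a generating set of the row module with no more vectors than the matrix has columns. The general solution of a linear system with this matrix can be computed in the same time [22].
- **(B)** Over a fixed finite field, a system with at most $N$ equations, unknowns and nonzero coefficients can be solved, or declared inconsistent, in $N^2\log^{O(1)}N$ time. The algorithm is randomized and correct with high probability [23, 14].

## 2. mod-*k* cuts of higher rank

Let $P:=\{x\in R^n: Ax\le b\}$ with $A$ and $b$ integer, and let $x^*\in P$ be rational. We identify an inequality $\alpha^Tx\le\beta$ with the vector $a=(\alpha,\beta)$. Its *slack* $s(a):=\beta-\alpha^Tx^*$ is linear in $a$. We call $a$ *tight* if $s(a)=0$ and *violated* if $s(a)<0$. Put $e_0:=(0,\dots,0,1)$.

A vector $c\in Z^{n+1}$ is obtained by a *mod-$k$ step* from finitely many *premises* $a\in Z^{n+1}$ if

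$$kc+\theta e_0=\sum_a\mu_a a,\qquad \mu_a\in\{1,2,\dots\},\quad\theta\in\{0,\dots,k-1\}.\tag{1}$$

If all $\mu_a\le k-1$, then $c$ is a *mod-$k$ cut*. If no premise is violated, then $s(c)\ge-(k-1)/k$. Equality holds exactly when all premises are tight and $\theta=k-1$, and the cut is then *maximally violated*.

A *derivation of depth* $0$ is a row of $(A,b)$. A derivation of depth $j+1$ is a mod-$k$ step together with derivations of depth $j$ for its premises. The multiplier $k$ simply repeats a premise, so a derivation can be padded to any greater depth by repeating its rows.

The *$r$-th mod-$k$ closure* $P^{(r)}$ is obtained by $r$ rounds, each of which appends all mod-$k$ cuts of the current system. Splitting each multiplier into its residue and a multiple of $k$ shows, by induction, that every inequality of depth $r$ is a sum of inequalities of the system after $r$ rounds. So $P^{(r)}$ is exactly the set of points satisfying all inequalities of depth $r$.

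Call a derivation *$\varepsilon$-regular* if each of its inequalities, except the last, has slack $0$ or at least $\varepsilon$. The derivation of a maximally violated mod-$k$ cut is $\varepsilon$-regular for every $\varepsilon$.

At depth 1, a violated cut with a regular derivation uses boundedly many nontight rows, and these can be enumerated. At greater depth, even the tight premises may be exponentially many. We show that, modulo the lattice generated by the tight premises, only polynomially many premises matter.

**Theorem 1.** *Fix $k\ge2$, $r\ge1$ and a rational $\varepsilon>0$. In polynomial time one can find a most violated inequality among those having an $\varepsilon$-regular derivation of depth $r$, or conclude that none of them is violated.*

*Proof.* Put $\sigma_r:=0$ and $\sigma_j:=k(\sigma_{j+1}+1)$ for $j<r$. By (1),

$$s(c)\le\sigma_{j+1}\quad\Longrightarrow\quad\sum_a\mu_as(a)=ks(c)+\theta\le\sigma_j.\tag{2}$$

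Define the following families.

- $\mathcal G_0$ consists of the rows with slack in $\{0\}\cup[\varepsilon,\sigma_0]$.
- For $0<j<r$, $\mathcal G_j$ consists of the inequalities with slack in $\{0\}\cup[\varepsilon,\sigma_j]$ obtained by a mod-$k$ step from $\mathcal G_{j-1}$.
- $\mathcal G_r$ consists of the violated inequalities obtained by a mod-$k$ step from $\mathcal G_{r-1}$.

By (2), $\mathcal G_r$ is precisely the set of violated inequalities with an $\varepsilon$-regular derivation of depth $r$.

We construct finite subfamilies $\mathcal T_j\subseteq\mathcal G_j$, starting from $\mathcal T_0:=\mathcal G_0$. Let $L_j$ be the lattice generated by the tight members of $\mathcal T_j$. For $j<r$ we maintain the following property:

$$\text{every } a\in\mathcal G_j \text{ is congruent modulo } L_j \text{ to a member of } \mathcal T_j\cup\{0\}.\tag{3}$$

Congruent vectors have the same slack.

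Suppose $\mathcal T_j$ is known, with tight members $t_1,\dots,t_p$. Let $\Gamma_j$ be the set of all sums $g$ of nontight members of $\mathcal T_j$ with $s(g)\le\sigma_j$. Repetitions and the empty sum are allowed. Such a sum has at most $\sigma_j/\varepsilon$ terms, so $|\Gamma_j|\le(|\mathcal T_j|+1)^{\sigma_j/\varepsilon}$. Using (A), form three kinds of candidates.

(i) For each $g\in\Gamma_j$ and $\theta\in\{0,\dots,k-1\}$ such that $g+\sum_i\mu_it_i\equiv\theta e_0\pmod k$ is solvable, choose one solution $\mu\in\{0,\dots,k-1\}^p$ and take
$$c(g,\theta):=\frac1k\Big(g+\sum_i\mu_it_i-\theta e_0\Big).$$

(ii) Take $\frac1k\sum_i\mu_it_i$ for each $\mu\in\{0,\dots,k-1\}^p$ in a generating set of the solutions of $\sum_i\mu_it_i\equiv0\pmod k$.

(iii) Take $t_1,\dots,t_p$.

Every candidate is obtained by a mod-$k$ step from $\mathcal T_j$. Let $\mathcal T_{j+1}$ consist of the candidates whose slack is as required for $\mathcal G_{j+1}$.

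Now consider any $a\in\mathcal G_{j+1}$, and replace the premises of its step according to (3). By (2) we obtain

$$ka+\theta e_0=g+\sum_i\nu_it_i,\qquad g\in\Gamma_j,\quad\nu\in Z^p.$$

So the congruence in (i) is solvable for this $g$ and $\theta$. If $\mu$ is the chosen solution, then

$$a-c(g,\theta)=\frac1k\sum_i(\nu_i-\mu_i)t_i .$$

In particular $c(g,\theta)$ has the same slack as $a$, and so belongs to $\mathcal T_{j+1}$. For $j+1=r$, this shows that $\mathcal T_r$ contains a most violated member of $\mathcal G_r$ whenever $\mathcal G_r\neq\emptyset$.

For $j+1<r$, note that $\nu-\mu$ solves the homogeneous congruence. It is therefore an integer combination of the generators in (ii), plus a vector in $kZ^p$. Hence $a-c(g,\theta)$ is an integer combination of candidates (ii) and (iii). These are tight and belong to $\mathcal T_{j+1}$, which proves (3) for $j+1$.

Each of the $r$ rounds increases the number of vectors, and their encoding length, polynomially. □

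The degree of the polynomial depends on $k$, $r$ and $\varepsilon$. The regularity assumption cannot be dropped unless P = NP, already for $k=2$ and $r=1$ [3]. It does, however, hold automatically in an important case.

**Corollary 1.** *Fix $k$, $r$ and a positive integer $q$. Given $x^*\in P$ with $qx^*$ integer, one can decide in polynomial time whether $x^*\in P^{(r)}$ and, if not, find a violated inequality valid for $P^{(r)}$.*

*Proof.* Suppose $x^*\notin P^{(r)}$, and take a violated inequality of least depth. The other inequalities in its derivation have nonnegative slacks, all multiples of $1/q$. Pad the derivation to depth $r$ and apply Theorem 1 with $\varepsilon=1/q$. □

As a small example, take the constraints $x_i+x_j\le1$ and $-x_i\le 0$ on four variables, with $x^*=(\frac13,\frac13,\frac13,\frac13)$. No row is tight, so the methods of [4] and [16] find nothing. The triangle inequalities are tight mod-2 cuts. Combining those on $\{1,2,3\}$ and $\{1,2,4\}$ with $x_3+x_4\le1$ gives the violated inequality $x_1+x_2+x_3+x_4\le1$ at depth 2.

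The tight premises may even be given arbitrary multipliers. Define an *extended step* by $c+\varphi e_0=\sum_a\lambda_aa$, where $c$ is integer, $0\le\varphi<1$, the $\lambda_a$ are positive rationals, and $k\lambda_a$ is integer for every *nontight* premise. Every totally tight cut is obtained by such a step, so the next result extends the separation theorem of [16], which we use as a subroutine.

**Theorem 2.** *Fix $k$, $r$ and $\varepsilon>0$. Whenever some violated inequality has an $\varepsilon$-regular derivation of depth $r$ made of extended steps, a violated inequality of Chvátal rank at most $r$ can be found in polynomial time.*

*Proof.* Define $\mathcal G_j$ and $\Gamma_j$ as before, but with extended steps. The analogue of (2) holds, since $\sum_a k\lambda_as(a)=k(s(c)+\varphi)\le\sigma_j$. In (3), replace $L_j$ by the rational span $U_j$ of the tight members $t_1,\dots,t_p$ of $\mathcal T_j$.

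Given $\mathcal T_j$, apply the algorithm of [16] to $t_1,\dots,t_p$, and stop if it finds a totally tight cut. Otherwise, every $u\in U_j$ whose first $n$ entries are integer is an integer vector. Indeed, if it were not, the fractional parts of its coefficients would be the multipliers of a totally tight cut.

For each $g\in\Gamma_j$, look for $u'=\sum_i\lambda_it_i$ such that the first $n$ entries of $g/k+u'$ are integer. After elimination of $\lambda$ this is a linear Diophantine system, solvable in polynomial time [20, Chap. 5]. If there is a solution, replace each $\lambda_i$ by its fractional part and write $g/k+u'=c(g)+\varphi'e_0$, with $c(g)$ integer and $0\le\varphi'<1$. The candidates for $\mathcal T_{j+1}$ are the vectors $c(g)$ and $t_1,\dots,t_p$.

If $a\in\mathcal G_{j+1}$, then $a+\varphi e_0=g/k+u$ for some $g\in\Gamma_j$ and $u\in U_j$. So $c(g)$ is defined. The first $n$ entries of $u-u'$ are integer, hence so is the last, and $\varphi=\varphi'$. Thus $a-c(g)=u-u'\in U_j$, and $U_j\subseteq U_{j+1}$ when $j+1<r$. The proof ends as for Theorem 1. □

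## 3. Faster separation of maximally violated mod-*k* cuts for the TSP

We begin with the *Symmetric TSP* (STSP) on a complete graph $(V,E)$. Write $E(S)$ for the set of edges inside $S$, and $\delta(S)$ for the set of edges leaving $S$. As in [4], cuts are derived from the degree equations, the subtour elimination constraints (SEC's) and the nonnegativity constraints:

$$x(\delta(v))=2,\qquad v\in V,\tag{4}$$

$$x(E(S))\le|S|-1,\qquad S\subsetneq V,\ |S|\ge2,\tag{5}$$

$$-x_e\le0,\qquad e\in E.\tag{6}$$

Let $x^*$ satisfy (4)–(6), and let $G^*=(V,E^*)$ be its support graph. A nonempty set $S\subsetneq V$ is *tight* if $x^*(E(S))=|S|-1$, or equivalently $x^*(\delta(S))=2$. The tight sets, singletons included, are thus the shores of the minimum cuts of $G^*$.

These cuts are represented by a *cactus* of size $O(|V|)$ [7]. Regarding bridges as cycles of length two, every edge of the cactus lies on exactly one cycle. The nodes of $G^*$ are mapped to cactus nodes, and the minimum cuts are exactly the partitions of $V$ obtained by deleting two edges of one cycle. The cactus can be computed deterministically in $|E^*|^{1+o(1)}$ time, and with high probability in $O(|E^*|\log^3|V|)$ time [13].

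For a set $S$, let $\rho(S)$ be the row of its SEC, restricted to the columns in $E^*$ and the right-hand side. It is zero for a singleton. Let $d(v)$ be the similarly restricted row of (4). Two sets *cross* if they intersect and neither contains the other. Fix a node $v_0$.

The first lemma is a classical uncrossing argument [6], and it is remarked in [4] that nested families suffice for mod-$k$ cuts. We need a single family that serves for all cuts and is quickly computed.

**Lemma 1.** *From the cactus one can compute in $O(|V|)$ time the inclusion tree of a laminar family $\mathcal L$ of tight subsets of $V\setminus\{v_0\}$ such that:*

(a) *every tight subset of $V\setminus\{v_0\}$ not in $\mathcal L$ crosses a member of $\mathcal L$;*

(b) *for every tight set $S$, the row $\rho(S)$ is an integer combination of the rows $d(v)$, $v\in V$, and $\rho(T)$, $T\in\mathcal L$.*

*Proof.* Root the cactus at the image of $v_0$. For each cycle, list its nodes in cyclic order, starting after the one nearest the root and omitting that one. Let $B_1,\dots,B_t$ be the subsets of $V$ mapped into the subcacti hanging from these nodes. The tight sets avoiding $v_0$ are exactly the unions $B_i\cup\dots\cup B_j$ arising in this way.

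Let $\mathcal L$ consist of all the sets $B_i$ and all the prefixes $P_i:=B_1\cup\dots\cup B_i$, with duplicates removed. This family is laminar, and its tree is obtained by one traversal of the cactus. A tight set avoiding $v_0$ and not in $\mathcal L$ has the form $S=B_i\cup\dots\cup B_j$ with $1<i<j$. It crosses $P_i$, which proves (a). In particular, $\mathcal L$ contains $V\setminus\{v_0\}$ and all its singletons.

For such a set $S$ we have $S\cup P_i=P_j$ and $S\cap P_i=B_i$. All four sets are tight, so no edge of $E^*$ joins $S\setminus P_i$ to $P_i\setminus S$. Therefore $\rho(S)=\rho(P_j)+\rho(B_i)-\rho(P_i)$.

The remaining tight sets are the complements of tight sets $S\subseteq V\setminus\{v_0\}$. For these, counting edges gives

$$\rho(V\setminus S)=\rho(S)+\rho(V\setminus\{v_0\})+d(v_0)-\sum_{v\in S}d(v).\qquad\square$$

The rows $\rho(S)$ may be dense, but a change of unknowns removes this density. Add to the tree of $\mathcal L$ the root $V$ and the leaf $\{v_0\}$. Let $\mathcal L'$ be the set of nonsingleton members of $\mathcal L$, and let $c_S$ be the number of children of $S$. For $e\in E^*$, let $\ell(e)$ be the smallest set of the tree containing both ends of $e$.

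Introduce unknowns $u_v$ for $v\in V$ and $D_S$ for $S\in\mathcal L'$, put $D_V:=0$, and consider the system

$$u_i+u_j+D_{\ell(e)}\equiv0\pmod k,\qquad e=ij\in E^*,\tag{7}$$

$$2\sum_{v\in V}u_v+\sum_{S\in\mathcal L'}(c_S-1)D_S\equiv-1\pmod k.\tag{8}$$

**Lemma 2.** *A maximally violated mod-$k$ cut exists if and only if (7)–(8) is solvable. From a solution, the multipliers of the degree equations and SEC's are obtained in $O(|V|)$ time, and all coefficients of the cut in $O(|V|^2)$ time.*

*Proof.* Only tight constraints may be used. The nonnegativity constraint of an edge outside $E^*$ is tight, and can cancel any residue in its column. So a maximally violated cut exists if and only if some integer combination of the rows $d(v)$ and $\rho(S)$, $S$ tight, is congruent to $(0,\dots,0,-1)$. By Lemma 1(b), we may restrict $S$ to $\mathcal L'$.

Let $u_v$ and $\mu_S$ be the multipliers, and put $D_S:=\sum_{T\in\mathcal L',\,T\supseteq S}\mu_T$. This substitution is invertible, as $\mu_S=D_S-D_{S^+}$ for the parent $S^+$ of $S$. The coefficient of $e=ij$ in the combination is $u_i+u_j+D_{\ell(e)}$. Counting the leaves of a subtree gives $|T|-1=\sum_{S\in\mathcal L',\,S\subseteq T}(c_S-1)$. Hence the right-hand side of the combination is the left-hand side of (8).

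To write down the cut, reduce $u$ and $\mu$ to $\{0,\dots,k-1\}$ and recompute $D$ over the integers. The coefficient of each $e=ij\in E$ is then $\lfloor(u_i+u_j+D_{\ell(e)})/k\rfloor$, with $\ell(e)$ defined as before. The set $\ell(e)$ is found in constant time after linear preprocessing [12]. □

The system has $O(|V|)$ unknowns, but possibly of the order of $|V|^2$ congruences. Most of them can be discarded without any linear algebra. The count below is the one underlying heavy-path decompositions [21].

**Lemma 3.** *In $O(|E^*|)$ time one can select at most $|V|(\log_2|V|+1)$ of the congruences (7) which, for every $k$, imply all the others.*

*Proof.* The ends of an edge $e$ lie in different children of $\ell(e)$. At least one of these children has size at most $|\ell(e)|/2$. Let $i$ be an end in such a child, and call $(i,\ell(e))$ the *key* of $e$. On the path from the leaf $\{i\}$ to the root, the size can double at most $\log_2|V|$ times. So there are at most $|V|\log_2|V|$ keys.

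Select one edge for each key that occurs. Suppose $ij'$ is selected and $ij$ is another edge with the same key $(i,S)$. Given the congruence for $ij'$, the one for $ij$ is equivalent to $u_j\equiv u_{j'}$. Record this by an edge $jj'$ in an auxiliary multigraph on $V$. The equalities along a spanning forest of this multigraph imply all the recorded equalities. It therefore suffices to select, in addition, the at most $|V|-1$ edges of $E^*$ that gave rise to the forest.

Each key is found in constant time, by computing $\ell(e)$ and testing whether an end of $e$ lies in its largest child. Edges are grouped by key with a radix sort. □

This leads to the announced bounds.

**Theorem 3.** *Let $k$ be fixed and let $x^*$ satisfy (4)–(6). One can find a maximally violated mod-$k$ cut for the STSP, or conclude that none exists,*

(a) *in $|V|^2\log^{O(1)}|V|$ time and with high probability, if $k$ is squarefree;*

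(b) *deterministically in $O(|V|^\omega\log|V|)$ time, for every $k$.*

*Proof.* Compute the cactus and apply Lemmas 1–3. The resulting system has $O(|V|)$ unknowns and $O(|V|\log|V|)$ nonzero coefficients.

For (a), apply (B) modulo each prime factor of $k$, and combine the solutions by Chinese remaindering.

For (b), read the congruences in $O(\log|V|)$ batches of size $|V|$. After each batch, use (A) to replace the accumulated congruences by $O(|V|)$ equivalent ones. Then solve the final system by (A). □

Case (a) is also useful when $k$ is not squarefree. As shown in [4], a maximally violated mod-$k$ cut implies the existence of a maximally violated mod-$p$ cut for every prime factor $p$ of $k$.

We turn to the *Asymmetric TSP* (ATSP). Here $E$ is the set of arcs, and (4) is replaced by the out- and in-degree equations $x(\delta^+(v))=x(\delta^-(v))=1$. Constraints (5) and (6) keep their form.

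**Theorem 4.** *Theorem 3 also holds for the ATSP, for every $x^*$ satisfying the out- and in-degree equations, (5) and (6).*

*Proof.* The tight sets are the shores of the minimum cuts of $G^*$ with directions ignored. Lemma 1 holds with $d(v)$ denoting the sum of the two degree rows of $v$.

In Lemma 2, give these two rows multipliers $u_v^+$ and $u_v^-$. For an arc $e=(i,j)$, congruence (7) becomes $u_i^++u_j^-+D_{\ell(e)}\equiv0$. The first term of (8) becomes $\sum_v(u_v^++u_v^-)$.

In Lemma 3, let the key also record whether the chosen end is the tail or the head. Build the auxiliary multigraph on the $2|V|$ unknowns $u_v^\pm$. The bound of that lemma doubles, and nothing else changes. □

The results of Sect. 2 apply to both problems, although the SEC's are exponentially many. Only rows with slack at most $\sigma_0$ are used there. The corresponding cuts have weight at most $1+\sigma_0$ times the minimum, and such cuts can be listed in polynomial time when $\sigma_0$ is fixed [19]. We thus have

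**Corollary 2.** *For fixed $k$, $r$ and $q$, separation over the $r$-th mod-$k$ closure of the above STSP and ATSP formulations takes polynomial time at feasible points $x^*$ with $qx^*$ integer.*

## 4. Maximally violated mod-*k* cuts for planar support graphs

Sparse systems with a planar structure can be solved by nested dissection [17], also over finite fields [1]. An unknown $D_S$, however, links edges that may lie far apart in $G^*$. We show that these unknowns enlarge separators by only a constant factor.

For $F\subseteq E^*$, let $\partial F$ be the set of nodes incident with both $F$ and $E^*\setminus F$. Let $X(F)$ be the set of unknowns that occur in (7) both for an edge in $F$ and for an edge outside $F$. The following lemma holds for the STSP and the ATSP, and does not require planarity.

**Lemma 4.** $|X(F)|\le3|\partial F|$.

*Proof.* At most $2|\partial F|$ members of $X(F)$ are multipliers of degree equations. At most $|\partial F|$ sets of the tree have two or more children meeting $\partial F$. So it suffices to show that $S$ is such a set whenever $D_S\in X(F)$. Suppose instead that at most one child of $S$ meets $\partial F$.

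A tight set $T$ induces a connected subgraph of $G^*$, since otherwise the SEC's on its components would give $x^*(E(T))\le|T|-2$. Hence, if a child of $S$ misses $\partial F$, the support edges incident with it are either all in $F$ or all outside $F$. Call the child of type 1 or type 2 accordingly. No support edge joins children of different types.

Every edge $e$ with $\ell(e)=S$ is incident with a child missing $\partial F$. As $D_S\in X(F)$, both types occur. As $S$ is connected, there must also be a child $S_0$ meeting $\partial F$. Let $S_i$ be the union of $S_0$ and the children of type $i$. Then

$$x^*(E(S_1))+x^*(E(S_2))=x^*(E(S))+x^*(E(S_0))=(|S_1|-1)+(|S_2|-1),$$

so $S_1$ is tight. It is a union of at least two, but not all, children of $S$. Thus it is not in $\mathcal L$ and crosses no member of $\mathcal L$, contradicting Lemma 1(a). □

**Theorem 5.** *Let $k$ be fixed, and let $x^*$ be as in Theorem 3 or 4, with $G^*$ planar. In deterministic $O(|V|^{\omega/2})$ time one can find the multipliers of the degree equations and SEC's in a maximally violated mod-$k$ cut, or conclude that there is no such cut.*

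*Proof.* Here $|E^*|=O(|V|)$, so the cactus is computed within the stated time. We solve (7)–(8), without applying Lemma 3, by recursively splitting $E^*$.

Every unknown occurs in (7); for $D_S$ this follows from the connectivity of $S$. Assign each unknown to one edge in whose congruence it occurs. For $F\subseteq E^*$, let $\tau_F$ be the sum of those terms on the left of (8) whose unknowns are assigned to $F$. Let $M(F)\subseteq Z_k^{X(F)}\times Z_k$ be the module of values taken by $(X(F),\tau_F)$ on the solutions of the congruences (7) for $F$. Then (7)–(8) is solvable if and only if $-1\in M(E^*)$.

Suppose $F$ is partitioned into $F_1$ and $F_2$. The unknowns common to the two parts are those in $X(F_1)\cap X(F_2)$, and $X(F)\subseteq X(F_1)\cup X(F_2)$. So $M(F)$ is obtained by taking the pairs in $M(F_1)\times M(F_2)$ that agree on the common unknowns, keeping the coordinates in $X(F)$, and adding the last coordinates.

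By (A) and Lemma 4, generators of $M(F)$ are computed in $O((|\partial F_1|+|\partial F_2|+1)^\omega)$ time. In the same time, a prescribed element of $M(F)$ can be lifted to such a pair. An upward and a downward pass therefore solve the system. It remains to choose the partitions.

Let $N:=|F|$ and $\beta:=|\partial F|$. If $N<3600$, treat $F$ directly. Otherwise, insert a midpoint in each edge of $F$, obtaining a planar graph with at most $3N$ nodes. For any nonnegative node weights, the planar separator theorem [18] gives in $O(N)$ time a partition $V_1,Z,V_2$ of these nodes with three properties:

- no edge joins $V_1$ to $V_2$;
- $|Z|\le5\sqrt N$;
- each $V_i$ has at most $2/3$ of the total weight.

Let $F_2$ be the set of edges with midpoint in $V_2$, and let $F_1:=F\setminus F_2$. Let $Z'$ consist of the original nodes in $Z$ and the ends of the edges with midpoint in $Z$. Then $|Z'|\le10\sqrt N$ and $\partial F_i\subseteq(\partial F\cap V_i)\cup Z'$. Write $N_i:=|F_i|$ and $\beta_i:=|\partial F_i|$.

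*Case 1: $\beta\le300\sqrt N$.* Put unit weights on the midpoints. Then $N_i\le2N/3+5\sqrt N\le3N/4$ and $\beta_i=O(\sqrt N)$. Hence
$$N_1^{\omega/2}+N_2^{\omega/2}\le(3/4)^{\omega/2-1}N^{\omega/2},$$
and the algebra at $F$ costs $O(N^{\omega/2})$.

*Case 2: $\beta>300\sqrt N$.* Put unit weights on $\partial F$. Then $\beta_i\le0.7\beta$, so both parts are nonempty, and $\beta_1+\beta_2\le16\beta/15$. Hence
$$\beta_1^\omega+\beta_2^\omega\le\tfrac34\beta^\omega,\qquad N_1^{\omega/2}+N_2^{\omega/2}\le N^{\omega/2},$$
and the algebra at $F$ costs $O(\beta^\omega)$.

By induction, the total algebraic work for $F$ is at most $K_1N^{\omega/2}+K_2\beta^\omega$. Here we first choose $K_2$ large enough for Case 2, and then $K_1$ large enough for Case 1, which is possible since $\omega>2$. For $F=E^*$ we have $\beta=0$, so the work is $O(|V|^{\omega/2})$.

Along any branch of the recursion, Case 1 occurs $O(\log|V|)$ times, and Case 2 occurs $O(\log|V|)$ times in succession. Finding all the separators and all the sets $X(F)$ therefore takes $O(|V|\log^2|V|)$ time. □

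Comb inequalities are mod-2 cuts [4]. So, on a planar support, a maximally violated cut is found in $O(|V|^{1.19})$ time whenever a maximally violated comb exists. The method of [10] takes $O(|V|^2\log|V|)$ time, but it returns a comb, whereas ours need not.

## 5. Sparse linear systems as mod-*k* separation problems

We now show that, for the STSP with $k$ prime, the use of a general sparse solver in Theorem 3(a) loses essentially nothing.

**Theorem 6.** *Let $k$ be a fixed prime. Given a linear system over $GF(k)$ with $N$ nonzero entries, one can construct in $O(N)$ time a point $x^*$ satisfying (4)–(6), with $|V|+|E^*|=O(N)$ and entries in $\{0,\frac1k,1-\frac1k,1\}$, such that a maximally violated mod-$k$ cut exists if and only if the system is inconsistent.*

The construction has four steps. The last uses a two-rung ladder, a relative of the exclusive-or gadget of Hamiltonicity reductions [11]. Three-rung ladders are used for a similar purpose in the hardness proof for combs [9].

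*Step 1: a normal form.* We transform the system into an equally solvable one, consisting of $O(N)$ congruences

$$w_a+w_b+(1-w_c)+(1-w_d)\equiv2\pmod k,\tag{9}$$

whose indices need not be distinct, and one congruence

$$\underbrace{z+\dots+z}_{k\text{ terms}}+w_1+(1-w_0)\equiv2\pmod k.\tag{10}$$

Congruence (10) says that $w_1-w_0\equiv1$. Write each given equation as a vanishing sum of unknowns and constants 1, replacing coefficients by repetitions. Represent the constant 1 by $w_1-w_0$. Represent each unknown, and each intermediate partial sum, by $w_a-w_0$ for a variable $w_a$ of its own. The empty sum and the complete sum are represented by $w_0-w_0$. Each addition then reads $w_a+w_b\equiv w_c+w_0$, which has the form (9).

Setting all variables to $1/k$ satisfies (9) and (10) as equations over the reals. Call the terms of the form $w$ (including $z$) *red*, and those of the form $1-w$ *blue*.

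*Step 2: a weighted multigraph.* Red edges have weight $1/k$, and blue edges have weight $1-1/k$. A *strand* is a path or a cycle of edges of one colour. To *cross* a red strand with a blue one means to make both pass through a new node, called a *crossing*.

For each congruence $f$, create two nodes $f'$ and $f''$. For each term of $f$, join them by a strand of the colour of that term. For each variable $w$, create a closed red strand and a closed blue strand, and cross them once. Cross the strand of every term involving $w$ with the closed strand of $w$ that has the opposite colour.

Let $I$ be the resulting multigraph, which may have loops. Every node has weighted degree 2.

*Step 3: connectivity.* Subdivide each edge of $I$ by $k+1$ nodes, obtaining a simple graph $I'$. Number the subdivision nodes $1,\dots,h$. Let $L\in\{3h+3,3h+4\}$ be odd. Let $R$ be a graph on $L$ new nodes, indexed modulo $L$, with red edges $\{i,i+1\}$ and blue edges $\{i,i+2\}$.

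For $i=1,\dots,h$, take whichever of the edges $\{3i,3i+1\}$ and $\{3i,3i+2\}$ of $R$ has the colour opposite to that of the strand through subdivision node $i$. Reroute this edge through that node, which becomes a crossing.

The rerouted edges form a matching of $R$. The other edges of $R$, called *free*, form a connected spanning subgraph of $R$ containing the triangle $\{0,1,2\}$. Call the whole graph $B$. All its weighted degrees are 2.

**Lemma 5.** *Every cut of $B$ with at least two nodes on each side has weight greater than 2.*

*Proof.* Let $U$ be the side containing fewer nodes of $R$.

Suppose $U$ contains at least two nodes of $R$. As $L$ is odd, each colour class of $R$ is a Hamiltonian cycle, and so has at least two edges in the cut. If there are exactly two red ones, then $U$ meets $R$ in an interval, and there are four blue ones. Hence $R$ contributes more than 2, and rerouting cannot reduce this contribution.

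Suppose $U$ contains exactly one node $i$ of $R$. The edges of $R$ at $i$, rerouted or not, contribute at least 2. Moreover, $U$ meets some component of $I'$. If it splits that component, a further edge is cut. Otherwise $U$ contains at least three subdivision nodes, at most one of which is adjacent to $i$. The others contribute further edges to the cut.

Finally, suppose $U$ contains no node of $R$. If $U$ induces a forest, its inner edges weigh less than $|U|-1$ in total, since all weights are less than 1. The cut then weighs more than 2. Otherwise $U$ contains a cycle of $I'$, and hence all $k+1$ subdivision nodes of some edge of $I$. Each of them sends weight at least $2/k$ to $R$, for a total greater than 2. □

*Step 4: ladders.* Let $g$ be a crossing, with red edges $e_1,e_2$ and blue edges $e_3,e_4$. Replace $g$ by a *block* of four nodes $g_1,\dots,g_4$, and attach $e_i$ to $g_i$. Add the following edges:

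- $g_1g_3$ and $g_2g_4$, of weight 1;
- $g_1g_2$, of weight $1-1/k$;
- $g_3g_4$, of weight $1/k$.

Every other node of $B$ is a block by itself. The weights now define $x^*$, which satisfies (4) and (6).

Write $\kappa(U):=x^*(\delta(U))$. Call a set *listed* if it, or its complement, is a singleton, a pair $\{g_1,g_3\}$ or $\{g_2,g_4\}$, or a block. Listed sets have $\kappa=2$. Every other nonempty subset of a block has $\kappa\in\{2+\frac2k,\,4-\frac2k,\,4\}$.

**Lemma 6.** *The point $x^*$ satisfies (5), and its tight sets are exactly the listed sets.*

*Proof.* Suppose some unlisted set $U$ with $\emptyset\ne U\ne V$ has $\kappa(U)\le2$. Choose one that splits as few blocks as possible. By Lemma 5 it splits some block $Q$. By the values just given, neither $U$ nor its complement lies within $Q$.

The standard inequalities for cut functions give

$$\kappa(U\cup Q)+\kappa(U\cap Q)\le\kappa(U)+\kappa(Q),\qquad\kappa(U\setminus Q)+\kappa(Q\setminus U)\le\kappa(U)+\kappa(Q).$$

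Now $\kappa(Q)=2$, while $\kappa(U\cap Q)\ge2$ and $\kappa(Q\setminus U)\ge2$. So $U\cup Q$ and $U\setminus Q$ have $\kappa\le2$. They are nonempty proper subsets of $V$ that split fewer blocks than $U$, and hence they are listed.

Both $U\cup Q$ and the complement of $U\setminus Q$ properly contain $Q$, so neither lies within a block. It follows that $V\setminus(U\cup Q)$ and $U\setminus Q$ each lie within a block. Then $V$ consists of at most three blocks, which is false. □

*Proof of Theorem 6.* The bounds on size and time are clear. Since $k$ is prime, any nonzero residue can be scaled to $-1$. By linear duality over $GF(k)$, there is therefore *no* maximally violated cut if and only if some $y\in Z^{E^*}$, extended by zero to $E$, satisfies

$$y(\delta(v))\equiv2\quad(v\in V),\qquad y(E(S))\equiv|S|-1\quad(S\text{ tight})\pmod k.\tag{11}$$

We show that (11) is solvable if and only if (9)–(10) is.

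Let $y$ satisfy (11). At each crossing, the three nonsingleton tight subsets of the block give

$$y_{g_1g_3}\equiv y_{g_2g_4}\equiv1,\qquad y_{g_1g_2}+y_{g_3g_4}\equiv1.$$

The four degree congruences then give $y_{e_1}\equiv y_{e_2}$, $y_{e_3}\equiv y_{e_4}$ and $y_{e_1}+y_{e_3}\equiv1$. So $y$ is constant modulo $k$ along each strand, and the values on crossing strands add up to 1.

Give each variable the value of its closed red strand. The strand of every term then carries the value of that term, and the degree congruence at $f'$ is exactly $f$. Thus (9)–(10) is solvable.

Conversely, take an integer solution of (9)–(10), and define $y$ as follows.

- The red strands of a variable $w$ receive the value $w$, and its blue strands receive $1-w$.
- Both halves of a rerouted edge receive 1 minus the value of the strand they cross.
- At a crossing whose red edges have value $t$, put $y_{g_1g_3}=y_{g_2g_4}=1$, $y_{g_1g_2}=1-t$ and $y_{g_3g_4}=t$.

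The degree equations and the tight SEC's inside four-node blocks now hold exactly.

The free edges must supply the remaining demands at the nodes of $R$. These demands are integers with an even sum, since each rerouted edge contributes equally at its two ends. Using a spanning tree of free edges, meet every demand except the one at node $0$. The deficit left there is even, say $2t$. Remove it by adding $t$ on $\{0,1\}$ and $\{0,2\}$, and $-t$ on $\{1,2\}$.

All degree equations now hold exactly, except possibly at the nodes $f'$ and $f''$. At the two nodes of one congruence, the error is the same multiple of $k$. Adding all the degree equations and halving therefore gives $y(E)\equiv|V|\pmod k$.

For a listed set $S$ within a block, we conclude that

$$y(E(V\setminus S))=y(E)+y(E(S))-\sum_{v\in S}y(\delta(v))\equiv|V\setminus S|-1\pmod k.$$

By Lemma 6, all of (11) holds. □

Theorem 6 gives one direction of the following equivalence. Lemmas 1–3 and the deterministic cactus algorithm give the other.

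**Corollary 3.** *Let $k$ be a fixed prime and let $\gamma\ge1$. The following statements are equivalent, both for deterministic and for randomized algorithms.*

(a) *Consistency of linear systems over $GF(k)$ with $N$ nonzero entries can be decided in $N^{\gamma+o(1)}$ time.*

(b) *For points satisfying (4)–(6), the existence of a maximally violated mod-$k$ cut can be decided in $|E^*|^{1+o(1)}+|V|^{\gamma+o(1)}$ time.*

By (B), both statements hold for randomized algorithms with $\gamma=2$. To our knowledge, (a) is not known for any $\gamma<2$. For $k=2$, the points of Theorem 6 are half-integral and their support graphs have maximum degree four.

## 6. Conclusions

Polynomial-time separation of mod-$k$ cuts extends from maximally violated cuts of rank 1 to cuts of any fixed rank and any violation, as long as the positive slacks of the premises are bounded away from zero. For the TSP, the $O(|V|^2|E^*|)$ bound for maximally violated cuts can be replaced by a nearly quadratic randomized bound when $k$ is squarefree, and by a subquadratic deterministic bound when the support is planar. For the STSP with $k$ prime, the exponent of the problem is that of sparse linear algebra over $GF(k)$. This is an equivalence, and not an unconditional lower bound.

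Several questions remain. We have not obtained a nearly quadratic bound for moduli with a square factor, nor an analogue of Theorem 6 for the ATSP. It would also be interesting to know whether planar supports allow nearly linear time. The algorithms of Sect. 2 are of theoretical interest only, but the reduction of Lemmas 2 and 3 is simple enough to deserve a computational study.

## References

1. Alon, N., Yuster, R. (2013): Matrix sparsification and nested dissection over arbitrary fields. J. ACM **60**, Article 25
2. Applegate, D., Bixby, R., Chvátal, V., Cook, W. (1995): Finding cuts in the TSP (A preliminary report). Technical Report 95–05, DIMACS
3. Caprara, A., Fischetti, M. (1996): $\{0,\frac12\}$-Chvátal-Gomory cuts. Math. Program. **74**, 221–235
4. Caprara, A., Fischetti, M., Letchford, A.N. (2000): On the separation of maximally violated mod-$k$ cuts. Math. Program. **87**, 37–56
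5. Coppersmith, D., Winograd, S. (1990): Matrix multiplication via arithmetic progressions. J. Symb. Comput. **9**, 251–280
6. Cornuéjols, G., Fonlupt, J., Naddef, D. (1985): The traveling salesman problem on a graph and some related integer polyhedra. Math. Program. **33**, 1–27
7. Dinitz, E.A., Karzanov, A.V., Lomonosov, M.V. (1976): On the structure of a family of minimal weighted cuts in a graph. In: Fridman, A.A. (ed.), Studies in Discrete Optimization, Nauka, Moscow, pp. 290–306 (in Russian)
8. Eisenbrand, F. (1999): On the membership problem for the elementary closure of a polyhedron. Combinatorica **19**, 297–300
9. Finet, Y., Drouin-Touchette, V. (2026): Separating comb inequalities is NP-hard. arXiv:2610.09065
10. Fleischer, L., Tardos, É. (1999): Separating maximally violated comb inequalities in planar graphs. Math. Oper. Res. **24**, 130–148
11. Garey, M.R., Johnson, D.S., Tarjan, R.E. (1976): The planar Hamiltonian circuit problem is NP-complete. SIAM J. Comput. **5**, 704–714
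12. Harel, D., Tarjan, R.E. (1984): Fast algorithms for finding nearest common ancestors. SIAM J. Comput. **13**, 338–355
13. He, Z., Huang, S.-E., Saranurak, T. (2024): Cactus representation of minimum cuts: Derandomize and speed up. Proc. SODA 2024; arXiv:2401.10856
14. Kaltofen, E., Saunders, B.D. (1991): On Wiedemann's method of solving sparse linear systems. Proc. AAECC-9, Lect. Notes Comput. Sci. **539**, 29–38
15. Letchford, A.N. (2000): Separating a superclass of comb inequalities in planar graphs. Math. Oper. Res. **25**, 443–454
16. Letchford, A.N. (2002): Totally tight Chvátal-Gomory cuts. Oper. Res. Lett. **30**, 71–73
17. Lipton, R.J., Rose, D.J., Tarjan, R.E. (1979): Generalized nested dissection. SIAM J. Numer. Anal. **16**, 346–358
18. Lipton, R.J., Tarjan, R.E. (1979): A separator theorem for planar graphs. SIAM J. Appl. Math. **36**, 177–189
19. Nagamochi, H., Nishimura, K., Ibaraki, T. (1997): Computing all small cuts in an undirected network. SIAM J. Discrete Math. **10**, 469–481
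20. Schrijver, A. (1986): Theory of Linear and Integer Programming. John Wiley & Sons, New York
21. Sleator, D.D., Tarjan, R.E. (1983): A data structure for dynamic trees. J. Comput. Syst. Sci. **26**, 362–391
22. Storjohann, A., Mulders, T. (1998): Fast algorithms for linear algebra modulo $N$. Proc. ESA '98, Lect. Notes Comput. Sci. **1461**, 139–150
23. Wiedemann, D.H. (1986): Solving sparse linear equations over finite fields. IEEE Trans. Inf. Theory **32**, 54–62
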